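# A Short Stability Proof for Event-triggered Robust Model Predictive Control on a Shared Computer

Claude

*Autonomous unpublished manuscript*

**Abstract.** One computer can run model predictive control (MPC) for many nonlinear systems, even if it serves only a few of them per time step. Gräfe and Trimpe proved that serving those with the largest prediction errors yields generalized input-to-state stability. Their theorem assumes an error growth bound, local incremental stabilizability, terminal ingredients, a bound on the value function, small disturbances and feasible first optimization problems. However, its proof moves from one trigger time to the next, which requires multi-step cost estimates, an auxiliary sampled system and a Lyapunov theorem. In this work, we prove the theorem without these tools and with the same disturbance threshold. We show that the square root of the cost of the stored trajectory obeys a scalar linear recursion at every time step, whether or not the system is served. Unless the terminal set is a single point, which can occur only without disturbances, this recursion is contractive. It then gives exponential decay up to a disturbance-dependent offset, and the assumption on the value function can be dropped.

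## I. INTRODUCTION

Model predictive control (MPC) stabilizes constrained nonlinear systems by repeated optimization [2]. When $M_\mathrm{s}$ systems share a computer that solves only $M_\mathrm{c}<M_\mathrm{s}$ problems per step, some of them must continue with old solutions. Gräfe and Trimpe [1] combine a priority-based event-trigger with constraint tightening for this setting. Their main result [1, Theorem 2] is that every system is generalized input-to-state stable (gISS), given the assumptions recalled below, small disturbances and feasible first problems.

However, a system may wait arbitrarily long for its next solution. The proof in [1], which is the only one we know, therefore compares value functions across gaps of arbitrary length. It applies an ISS-Lyapunov theorem [3] to the system sampled at its trigger times. It then recovers the states between these times and treats finitely and infinitely many triggers separately. We thus ask: *Can stability be proved one time step at a time, without tracking when a system is served?*

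We answer this by following the trajectory $\pi_t$ that a system has in memory. The square root $|\pi_t|$ of its cost satisfies the triangle inequality. If the terminal set is not a single point, advancing the trajectory by one step multiplies $|\pi_t|$ by at most some $\lambda<1$. A recalculation adds at most a constant times the prediction error bound $\bar e$. Hence
$$|\pi_{t+1}|\le\lambda|\pi_t|+C\bar e,$$
and a geometric series finishes the proof. A one-point terminal set admits no disturbances and is covered by a short counting argument.

Two lines of earlier work are closest to this argument. Suboptimal MPC uses the cost of a stored input sequence as a Lyapunov function and imposes a bound on that sequence near the origin [4], [5]. Here, the tails of an optimal solution satisfy such a bound automatically, and we extend it by the usual compactness argument [2, Ch. 2]. The square root of the value function is used in the analysis of inexact MPC [6]–[8], together with its Lipschitz continuity, which we do not need.

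We keep two ingredients of [1] and prove both in full. The first is the pigeonhole argument for the trigger, which follows [9] and has a precursor in try-once-discard scheduling [10]. The second is the tracking candidate of Köhler et al. [11], [12], of which we need only the one-step version.

**Notation.** The Euclidean and spectral norms are $\|\cdot\|$, the maximal absolute row sum is $\|\cdot\|_\infty$, and $\|x\|_A^2=x^\top Ax$. Following [1], a $\mathcal K$-function is strictly increasing on $[0,\infty)$ and vanishes at zero. We mention continuity where it matters.

## II. PROBLEM SETTING

The systems $i\in\{1,\dots,M_\mathrm{s}\}$ evolve for $t\in\mathbb N_0$ as
$$x_i(t+1)=f(x_i(t),u_i(t))+w_i(t),\qquad \|w_i(t)\|\le\hat w,\tag{1}$$
with $f(0,0)=0$. The constraint sets $\mathcal X=\{x:Hx\le\mathbf 1\}$ and $\mathcal U=\{u:Lu\le\mathbf 1\}$ are compact.

**Definition 1 (gISS [1]).** The closed loop is gISS if there is a function $\omega(a,b,t)\ge0$, the same for all runs under consideration, such that

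1. $\omega(0,0,t)=0$ for all $t$,
2. $\omega$ is strictly increasing in $a\ge0$ and in $b\ge0$,
3. $\lim_{t\to\infty}\omega(a,b,t)=\phi(b)$ for a $\mathcal K$-function $\phi$,
4. $\|x_i(t)\|\le\omega(\|x_i(0)\|,\hat w,t)$ for all $i$ and $t$.

A *nominal trajectory* is a sequence $\pi=(z_k,v_k)_{k\ge0}$ with $z_{k+1}=f(z_k,v_k)$. Its *shift* is $S\pi=(z_{k+1},v_{k+1})_{k\ge0}$.

In each step, the computer selects $M_\mathrm{c}$ systems for recalculation. System $i$ applies zero input before its first recalculation time $t_i$. From then on, it stores a nominal trajectory $\pi_{i,t}=(x_i(k|t),u_i(k|t))_{k\ge0}$ and applies $u_i(t)=u_i(0|t)$, where
$$\pi_{i,t}=\begin{cases}\text{the MPC solution starting at }x_i(t)&\text{if $i$ is selected at $t$,}\\ S\pi_{i,t-1}&\text{otherwise.}\end{cases}\tag{2}$$

Two questions remain. *How far can the real state drift from the stored trajectory? And why does the stored trajectory become small?* They are the subjects of Sections III and IV.

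## III. EVENT-TRIGGER AND PREDICTION ERROR

We recall the trigger of [1]. Let $p=\lceil M_\mathrm{s}/M_\mathrm{c}\rceil$. For $t<p$, systems are selected in cyclic order (round-robin), so $t_i\le p-1$. For $t\ge p$, the computer selects $M_\mathrm{c}$ systems with the largest priorities
$$g_i(t)=\|x_i(t)-x_i(1|t-1)\|.\tag{3}$$
Ties are broken arbitrarily.

**Assumption.** We need a bound on the growth of prediction errors.

**Assumption 1.** There is a function $\tilde V:[0,\infty)^2\times\mathbb N_0\to[0,\infty)$, nondecreasing in each argument and with $\tilde V(0,0,\tau)=0$, with the following property. If $x$ follows (1) and $z$ follows the undisturbed dynamics under the same inputs, then for $t\ge0$ and $\tau\ge1$,
$$\|x(t+\tau)-z(t+\tau)\|\le\tilde V(\hat w,\|x(t)-z(t)\|,\tau).\tag{4}$$

This weakens [1, Assumption 1], which asks for strict monotonicity. As in [1], we set
$$\tilde V_\mathrm{max}(b)=\max_{0\le\tau\le p}\tilde V\big(b,\tilde V(b,0,p-\tau),\tau\big),\qquad \bar e=\tilde V_\mathrm{max}(\hat w).\tag{5}$$
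The function $\tilde V_\mathrm{max}$ is nondecreasing and vanishes at zero. A single disturbance of norm $\hat w$ in (4) and the term $\tau=p$ in (5) show that $\hat w\le\tilde V(\hat w,0,p)\le\bar e$.

**Theoretical analysis.** The trigger enters the proof only through the following bound.

**Lemma 1.** Let Assumption 1 hold, and suppose that all recalculations before time $t$ returned a solution. Then $g_i(t)\le\bar e$ for every $i$ with $t_i<t$.

*Proof.* If a system $j$ is selected during $[s-k,s-1]$, then (4), applied from its latest selection before $s$, gives
$$g_j(s)\le\tilde V(\hat w,0,k).\tag{6}$$
This proves the claim if $i$ is selected during $I=[t-p,t-1]$.

Otherwise $t-p>t_i\ge0$, and the $pM_\mathrm{c}\ge M_\mathrm{s}$ selections in $I$ go to the other $M_\mathrm{s}-1$ systems. So some $j$ is selected twice in $I$, the second time at $s=t-\tau$ with $1\le\tau<p$. Round-robin repeats no system during $[1,p-1]$, since $(p-1)M_\mathrm{c}<M_\mathrm{s}$. Hence $s\ge p$, and $j$ was preferred to $i$ by priority. By (6),
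$$g_i(s)\le g_j(s)\le\tilde V(\hat w,0,p-\tau).$$
Since $i$ is not selected during $[s,t-1]$, (4) yields $g_i(t)\le\tilde V(\hat w,g_i(s),\tau)\le\bar e$. ∎

**Remark 1.** Waiting times need not be bounded. For $f(x,u)=u$ we have $g_i(t)=\|w_i(t-1)\|$. After start-up, an undisturbed system then waits for as long as $M_\mathrm{c}$ others are disturbed.

## IV. ROBUST MODEL PREDICTIVE CONTROL

We now recall the controller of [1], omitting the index $i$ on states and trajectories. Fix a horizon $N\ge1$, weights $Q,R,P\succ0$, and the terminal set $\mathcal X_\mathrm{f}=\{x:\|x\|_P^2\le\alpha_\mathrm{f}\}$ with $\alpha_\mathrm{f}\ge0$. For $\epsilon>0$ and $\rho\in(0,1)$, let $\epsilon_k=\epsilon\sum_{j<k}\rho^{j/2}$ and
$$\tilde{\mathcal X}_k=\{x:Hx\le(1-\epsilon_k)\mathbf 1\},\qquad\tilde{\mathcal U}_k=\{u:Lu\le(1-\epsilon_k)\mathbf 1\}.$$
These sets equal $\mathcal X$ and $\mathcal U$ for $k=0$ and shrink as $k$ grows.

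A *plan* is a nominal trajectory $\pi=(z_k,v_k)_{k\ge0}$ such that

- $(z_k,v_k)\in\tilde{\mathcal X}_k\times\tilde{\mathcal U}_k$ for $k<N$,
- $z_N\in\mathcal X_\mathrm{f}$,
- $v_k=\kappa_\mathrm{f}(z_k)$ for $k\ge N$, with the terminal controller $\kappa_\mathrm{f}$ of Assumption 3.

Its cost is
$$|\pi|^2=\sum_{k=0}^{N-1}l(z_k,v_k)+\|z_N\|_P^2,\qquad l(z,v)=\|z\|_Q^2+\|v\|_R^2.\tag{7}$$
For arbitrary sequences, $|\cdot|$ is a weighted Euclidean norm of finitely many entries, so it satisfies the triangle inequality. A selected system with state $x$ receives an *optimal plan*, that is, a minimizer of
$$V_N(x)=\min\{|\pi|^2:\pi\text{ is a plan with }z_0=x\}.\tag{8}$$
As in [1], the minimum is taken to be attained whenever (8) is feasible. This holds, for example, if $f$ is continuous.

**Assumptions.** The remaining assumptions are those of [1].

**Assumption 2 (Local incremental stabilizability).** There are a control law $\kappa$, a function $V_\delta\ge0$ that is continuous in its first argument with $V_\delta(z,z)=0$, and constants $c_{\delta,\ell},c_{\delta,\mathrm u},\delta_\mathrm{loc}>0$ and $k_\mathrm{max}\ge0$ with the following property. For $x,z\in\mathcal X$ and $v\in\mathcal U$ with $V_\delta(x,z)\le\delta_\mathrm{loc}$,
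$$c_{\delta,\ell}\|x-z\|^2\le V_\delta(x,z)\le c_{\delta,\mathrm u}\|x-z\|^2,\tag{9}$$
$$\|\kappa(x,z,v)-v\|\le k_\mathrm{max}\|x-z\|,\tag{10}$$
$$V_\delta\big(f(x,\kappa(x,z,v)),f(z,v)\big)\le\rho V_\delta(x,z).\tag{11}$$

As in [1], it is understood that $V_\delta$ is defined at the successor pair in (11) and that (9) applies there. Note that (9) forces $c_{\delta,\ell}\le c_{\delta,\mathrm u}$. We abbreviate
$$r_k=\bar e\,\sqrt{\rho^k c_{\delta,\mathrm u}/c_{\delta,\ell}}.$$

**Assumption 3 (Terminal ingredients).** There is a control law $\kappa_\mathrm{f}$ such that, for all $x\in\mathcal X_\mathrm{f}$,
$$f(x,\kappa_\mathrm{f}(x))+d\in\mathcal X_\mathrm{f}\quad\text{whenever }\|d\|\le r_N,\tag{12}$$
$$l(x,\kappa_\mathrm{f}(x))+\|f(x,\kappa_\mathrm{f}(x))\|_P^2\le\|x\|_P^2,\tag{13}$$
$$(x,\kappa_\mathrm{f}(x))\in\tilde{\mathcal X}_N\times\tilde{\mathcal U}_N.\tag{14}$$

By (12), $\alpha_\mathrm{f}=0$ is possible only if $\bar e=0$, and hence only if $\hat w=0$. We use the next assumption in this case alone.

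**Assumption 4.** Wherever (8) is feasible, $V_N(x)\le\gamma(\|x\|)$. Here $\gamma$ is of class $\mathcal K_\infty$ in the sense of [3], that is, a continuous and unbounded $\mathcal K$-function.

The condition $\hat w\le\hat w_\mathrm{max}$ of [1] consists of the three bounds in the proof of [1, Lemma 3]. Written without inverting $\tilde V_\mathrm{max}$, they read
$$c_{\delta,\mathrm u}\bar e^2\le\delta_\mathrm{loc},\qquad\|H\|_\infty r_0\le\epsilon,\qquad k_\mathrm{max}\|L\|_\infty r_0\le\epsilon.\tag{15}$$

**Theoretical analysis.** Scaling $Q,R,P,\alpha_\mathrm{f}$ and $\gamma$ by a common factor changes neither the controller nor the assumptions. We may thus assume $Q\succeq I$, so that $l(z,v)\ge\|z\|^2$.

By (12) and (14), a trajectory of $\kappa_\mathrm{f}$ that starts in $\mathcal X_\mathrm{f}$ stays there and satisfies the tightened constraints for every index up to $N$. Since the tightened sets are nested, the shift of a plan is again a plan. By (13) at $z_N$,
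$$|S\pi|^2\le|\pi|^2-l(z_0,v_0).\tag{16}$$

We first show that this decrease is a contraction for a stored plan of any age.

**Lemma 2.** Let Assumption 3 hold with $\alpha_\mathrm{f}>0$. There are $c>1$ and $\lambda\in(0,1)$ such that, for every optimal plan $\pi$ and all $k\ge0$,
$$|S^k\pi|\le c\|z_k\|\qquad\text{and}\qquad|S^{k+1}\pi|\le\lambda|S^k\pi|.$$

*Proof.* As $\mathcal X\times\mathcal U$ is compact, some $J\ge\alpha_\mathrm{f}$ bounds the cost of all plans. We claim that
$$|S^k\pi|^2\le(J/\alpha_\mathrm{f})\,\|z_k\|_P^2.\tag{17}$$
If $z_k\notin\mathcal X_\mathrm{f}$, the right side exceeds $J$, so (17) holds.

Let $z_k\in\mathcal X_\mathrm{f}$. Summing (13) shows that following $\kappa_\mathrm{f}$ from $z_k$ for any number of steps costs at most $\|z_k\|_P^2$, terminal cost included. For $k\ge N$, this gives (17). For $k<N$, let $\pi'$ be the plan that follows $\pi$ up to $z_k$ and uses $\kappa_\mathrm{f}$ from there. By (16) and the optimality of $\pi$,
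$$|S^k\pi|^2\le|\pi|^2-\sum_{j<k}l(z_j,v_j)\le|\pi'|^2-\sum_{j<k}l(z_j,v_j)\le\|z_k\|_P^2.$$

This proves (17), and hence the first assertion with $c^2=1+J\|P\|/\alpha_\mathrm{f}$. By (16),
$$|S^{k+1}\pi|^2\le|S^k\pi|^2-\|z_k\|^2\le(1-c^{-2})|S^k\pi|^2,$$
so we can take $\lambda=\sqrt{1-c^{-2}}$. ∎

Next, we move the starting point of a shifted plan to the real state. The plan need not be optimal, which is why one step suffices.

**Lemma 3.** Let Assumptions 2 and 3 and (15) hold. If $\pi$ is a plan and $\|x-z_1\|\le\bar e$, then there is a plan $\pi'$ starting at $x$ with $|\pi'-S\pi|\le C\bar e$, where
$$C^2=\frac{c_{\delta,\mathrm u}}{c_{\delta,\ell}}\left(\frac{\|Q\|+k_\mathrm{max}^2\|R\|}{1-\rho}+\|P\|\right).$$

*Proof.* For $k<N$, we have $(z_{k+1},v_{k+1})\in\tilde{\mathcal X}_{k+1}\times\tilde{\mathcal U}_{k+1}$ and $\epsilon_{k+1}-\epsilon_k=\rho^{k/2}\epsilon$. So by (15), $\tilde{\mathcal X}_k$ contains the closed ball of radius $r_k$ around $z_{k+1}$. Likewise, $\tilde{\mathcal U}_k$ contains the closed ball of radius $k_\mathrm{max}r_k$ around $v_{k+1}$.

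Starting from $z_0'=x$, set $v_k'=\kappa(z_k',z_{k+1},v_{k+1})$ and $z_{k+1}'=f(z_k',v_k')$ for $k<N$. We show by induction that, for $k\le N$,
$$\|z_k'-z_{k+1}\|\le r_k\qquad\text{and}\qquad V_\delta(z_k',z_{k+1})\le\rho^kc_{\delta,\mathrm u}\bar e^2.\tag{18}$$

For $k=0$, the first bound holds because $\bar e\le r_0$. In particular, $x\in\mathcal X$. If $V_\delta(x,z_1)>\delta_\mathrm{loc}$, continuity would give a point $y$ strictly between $z_1$ and $x$ with $\delta_\mathrm{loc}=V_\delta(y,z_1)<c_{\delta,\mathrm u}\bar e^2$ by (9), contradicting (15). So (9) applies to $(x,z_1)$ and gives the second bound.

If (18) holds for some $k<N$, then $z_k'\in\tilde{\mathcal X}_k$ and $V_\delta(z_k',z_{k+1})\le\delta_\mathrm{loc}$, so Assumption 2 applies. By (10), $\|v_k'-v_{k+1}\|\le k_\mathrm{max}r_k$, and hence $v_k'\in\tilde{\mathcal U}_k$. By (11) and (9), (18) holds for $k+1$.

Finally, $z_N'$ lies within $r_N$ of $z_{N+1}=f(z_N,\kappa_\mathrm{f}(z_N))$, so $z_N'\in\mathcal X_\mathrm{f}$ by (12). Continuing with $\kappa_\mathrm{f}$ gives a plan $\pi'$, and
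$$|\pi'-S\pi|^2\le\big(\|Q\|+k_\mathrm{max}^2\|R\|\big)\sum_{k<N}r_k^2+\|P\|r_N^2\le C^2\bar e^2.\qquad∎$$

We can now prove [1, Theorem 2]. Let $\eta(a,b)=a+\tilde V(b,a,p)$.

**Theorem 1.** Let Assumptions 1–4 and (15) hold, and let problem (8) be feasible for every system $i$ at its first recalculation time $t_i$. Then all later problems are feasible, $(x_i(t),u_i(t))\in\mathcal X\times\mathcal U$ for $t\ge t_i$, and the closed loop is gISS.

If $\alpha_\mathrm{f}>0$, which is automatic for $\hat w>0$, then Assumption 4 is not needed, and for all $t\ge0$,
$$\|x_i(t)\|\le c\,\lambda^{t-p}\,\eta(\|x_i(0)\|,\hat w)+B\,\tilde V_\mathrm{max}(\hat w),\qquad B=1+\frac{C}{1-\lambda}.\tag{19}$$

*Proof.* **Step 1: One time step.** Suppose that the problems of all systems were feasible up to time $t$, and consider a system with $t_i\le t$. By (2), $\pi_t$ is an optimal plan shifted zero or more times. By Lemmas 1 and 3, there is a plan $\pi'$ starting at $x(t+1)$ with $|\pi'-S\pi_t|\le C\bar e$.

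Thus (8) is feasible at $x(t+1)$. Since first problems are feasible by hypothesis, induction gives feasibility at all times. The constraints hold for $t\ge t_i$, because $x(t)$ is the first state of a plan and $u(t)$ is the first input of a plan.

Either $\pi_{t+1}=S\pi_t$, or the system is selected and $|\pi_{t+1}|\le|\pi'|$. In both cases, the triangle inequality gives
$$|\pi_{t+1}|\le|S\pi_t|+C\bar e.\tag{20}$$

**Step 2: The real state.** For $t\ge t_i$, the first state of $\pi_t$ has norm at most $|\pi_t|$ and lies within $\bar e$ of $x(t)$. Before $t_i$ the input is zero, so (4) applies with $z\equiv0$. Therefore
$$\|x(t)\|\le|\pi_t|+\bar e\quad(t\ge t_i),\qquad\|x(t)\|\le\eta(\|x(0)\|,\hat w)\quad(t\le t_i).\tag{21}$$

**Step 3: Decay.** *Case 1: $\alpha_\mathrm{f}>0$.* Lemma 2 and (20) give $|\pi_{t_i}|\le c\|x(t_i)\|$ and $|\pi_{t+1}|\le\lambda|\pi_t|+C\bar e$. Summing the geometric series,
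$$|\pi_t|\le c\,\lambda^{t-t_i}\|x(t_i)\|+\frac{C\bar e}{1-\lambda}\qquad(t\ge t_i).$$
With (21) and $t_i<p$, this proves (19) for $t\ge t_i$. For $t<t_i$, (19) follows from (21) because $c\lambda^{t-p}\ge1$. So Definition 1 holds with
$$\omega(a,b,t)=c\,\lambda^{t-p}\eta(a,b)+\phi(b),\qquad\phi(b)=B\tilde V_\mathrm{max}(b)+b.$$

*Case 2: $\alpha_\mathrm{f}=0$.* Here $\bar e=\hat w=0$. Write $\eta$ for $\eta(\|x(0)\|,0)$. By (16) and (20), $|\pi_{t+1}|^2\le|\pi_t|^2-\|x(t)\|^2$. So $|\pi_t|$ is nonincreasing, and $\sum_{t\ge t_i}\|x(t)\|^2\le\gamma(\eta)$ by Assumption 4.

Since $\mathcal X_\mathrm{f}=\{0\}$ and (13) forces $\kappa_\mathrm{f}(0)=0$, every plan has zero cost after $N$ shifts. If $|\pi_t|>0$, the interval $[t_i,t]$ therefore contains at least $(t-t_i+1)/N\ge(t+1)/(Np)$ recalculation times. At one of them, say $s$, we have $\|x(s)\|^2\le Np\,\gamma(\eta)/(t+1)$. Moreover, $\|x(t)\|^2\le|\pi_s|^2\le\gamma(\|x(s)\|)$. If $|\pi_t|=0$, then $x(t)=0$. With (21) for $t<t_i$, Definition 1 holds for $\phi(b)=b$ and
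$$\omega(a,b,t)=\gamma\left(\sqrt{\frac{Np\,\gamma(\eta(a,b))}{t+1}}\right)^{1/2}+\frac{p\,\eta(a,b)}{t+1}+b.\qquad∎$$

**Remark 2.** The functions $\omega$ and $\phi$ are continuous whenever $\tilde V$ is. If $f$ is Lipschitz in the state with constant $\Lambda\ge1$, one can take $\tilde V(b,a,\tau)=\Lambda^\tau a+b\sum_{k<\tau}\Lambda^k$. Then $\bar e=\hat w\sum_{k<p}\Lambda^k$, and (19) is an exponential ISS estimate with linear gain.

## V. COMPARISON WITH THE ORIGINAL PROOF

The table shows what becomes of each part of the proof in [1].

| Part of the proof in [1] | Counterpart here |
|---|---|
| Lemmas 1 and 2: prediction error bound | Lemma 1, by the same pigeonhole argument |
| Lemma 3: candidate after an arbitrary gap, checked on two index ranges | Lemma 3, for one step only |
| Lemma 4: cost change over the gap, from five auxiliary estimates | Inequality (16) and the triangle inequality |
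| Theorem 1: sampled system and ISS-Lyapunov theorem | Lemma 2 and a geometric series (counting if $\alpha_\mathrm{f}=0$) |
| Theorem 2: interpolation between triggers, with finitely or infinitely many triggers | The two bounds in (21) |

The final estimate in [1] decays in the number of recalculations. In view of Remark 1, a further argument is needed to turn it into a single bound in $t$ for all trigger sequences. Estimate (19) has this form from the start. For a fixed controller design, its constants $c$, $\lambda$ and $B$ do not depend on $M_\mathrm{s}$ or $M_\mathrm{c}$.

## VI. CONCLUSION

We gave an elementary proof of the stability theorem of [1], under its assumptions and with its disturbance threshold. Measuring the stored plan by the square root of its cost puts waiting and recalculating into the single inequality (20). When the terminal set is not a single point, this also gives the exponential estimate (19) without Assumption 4.

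After start-up, the proof uses the trigger only through the bound $g_i(t)\le\bar e$. It therefore applies unchanged to any other selection rule with the same start-up phase that guarantees this bound.
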